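\documentclass[twocolumn]{autart}

\usepackage{amsmath,amsfonts}

\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Sgn}{\mathrm{Sgn}}

\begin{document}

\begin{frontmatter}

\title{An Algebraic Stability Criterion for the Relay System $\dot\sigma=A\,\mathrm{sgn}(\sigma)$ Exists Exactly up to Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies the global finite-time stability of $\dot\sigma=A\,\mathrm{sgn}(\sigma)$, with a constant matrix $A$ and Filippov solutions. An exact criterion has long been known in dimension two. We give an explicit necessary and sufficient criterion in dimension three, valid for every real matrix. It requires that no ray escapes and that at most eleven explicitly described spirals contract. As a consequence, robust relay design for three sliding variables and a constant input matrix in a rational polytope is decidable. We then prove that, in every dimension $n\ge4$, the stable matrices do not form a semialgebraic set. Hence no finite system of polynomial or matrix inequalities characterizes them, even with auxiliary variables. Two examples show how the criterion is applied.
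\end{abstract}

\end{frontmatter}

\section{Introduction}

A variable structure controller (VSC) with several relays must drive all its sliding variables to zero. In the basic model of this task, the closed loop is $\dot\sigma=A\,\mathrm{sgn}(\sigma)$~\cite{utkin1992,filippov1988}. This system has the role in sliding mode control that $\dot x=Ax$ has in linear control, so one would like a counterpart of the Routh--Hurwitz criterion for it.

However, the eigenvalues of $A$ do not decide the question~\cite{utkin2020}. Hsu, Kaszkurewicz and Bhaya~\cite{hsu2000} proved that diagonal stability of $A$ suffices in every dimension, and gave an exact condition for $n=2$. Coutinho, Bessa, Rodrigues and Oliveira~\cite{coutinho2024} turned diagonal stability into linear matrix inequalities (LMIs) for robust design. They point out that exact conditions are available only for second-order systems. This leaves two questions: what the criterion is for $n=3$, and how far such criteria can go.

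Related questions have been answered for other systems. For the linear Skorokhod problem in the three-dimensional orthant, stability is decided by linear paths and one boundary spiral~\cite{kharroubi2002,bramson2010}. This is the closest precedent for the form of our criterion. In arbitrary dimension, convergence of that model from a given state is undecidable~\cite{gamarnik2010}. Jordan curve arguments are used for planar piecewise constant systems in~\cite{asarin1995}, and a Poincar\'e--Bendixson theorem is applied to three-dimensional switched linear systems in~\cite{bochi2026}. Return maps along cycles of a cube go back to~\cite{glass1978}. The nonexistence of algebraic stability criteria was proved by Arnold~\cite{arnold1970} for smooth vector fields and by Kozyakin~\cite{kozyakin1990} for matrix products; see~\cite{korda2026} for undecidability in the polynomial case. None of these works gives a criterion for the relay system or rules one out.

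\textbf{Contributions}:
Theorem~\ref{thm:1} gives a closed-form necessary and sufficient condition for $n=3$. It needs no genericity or uniqueness assumption, so it covers repulsive sliding and accumulating switchings. The main step shows that, when no ray escapes, instability is always caused by a planar spiral or by a motion in which the three relays switch in turn. Corollary~\ref{cor:1} applies the criterion to the polytopic design problem of~\cite{coutinho2024} with $n=3$. Theorem~\ref{thm:2} shows that no algebraic criterion exists for any $n\ge4$.

\textbf{Organization:}
Section~\ref{sec:three} treats dimension three, and Section~\ref{sec:four} treats higher dimensions. Section~\ref{sec:examples} contains the examples, and Section~\ref{sec:conclusion} concludes.

\textbf{Notation:}
Tuples are column vectors, $e_i$ is the $i$th unit vector, and $s^\pm=\max\{\pm s,0\}$. The set $\Sgn(\sigma)$ consists of all $u\in[-1,1]^n$ with $u_i=\mathrm{sgn}(\sigma_i)$ whenever $\sigma_i\ne0$. A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities.

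\section{Exact Conditions in Dimension Three}
\label{sec:three}

As in~\cite{coutinho2024}, take the plant $\dot\sigma=Bv$, where $B\in\mathbb R^{n\times m}$ is a constant unknown member of $\mathcal B=\mathrm{co}\{B_1,\dots,B_N\}$, and the VSC $v=K\,\mathrm{sgn}(\sigma)$. With $A=BK$, the Filippov solutions of the closed loop are the absolutely continuous solutions of
\begin{align}\label{eq:relay}
\dot\sigma=Au,\qquad u\in\Sgn(\sigma).
\end{align}
We refer to $u$ as the control. We call $A$ \emph{relay stable} if the origin is Lyapunov stable and every solution reaches it in finite time.

\begin{problem}\label{problem:1}
For $n=3$, characterize the relay stable matrices, and the gains $K$ for which $BK$ is relay stable for all $B\in\mathcal B$.
\end{problem}

If $\sigma(t)$ is a solution, so are $-\sigma(t)$ and $c\sigma(t/c)$ for $c>0$. If $P$ is a signed permutation matrix, then $P\sigma$ is a solution for $PAP^\top$. Solutions with initial states in a compact set form a compact set under locally uniform convergence~\cite{filippov1988}. The following consequence is standard; see~\cite{levant2005}.

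\begin{lemma}\label{lem:half}
For any $n$ and any norm, $A$ is relay stable if and only if every solution with $\|\sigma(0)\|=1$ enters the open ball of radius $1/2$.
\end{lemma}
\begin{pf}
Necessity is clear. Conversely, compactness bounds the entrance time by some $T$. By scaling and repeated halving, each solution reaches the origin within time $2T\|\sigma(0)\|$. Until then its norm is at most a constant times $\|\sigma(0)\|$, because the speed is bounded. Applying this bound at states arbitrarily close to the origin shows that no solution leaves the origin.
\end{pf}

\subsection{The stability criterion}

Let $n=3$, and let $R$ be the signed shift
\begin{align*}
R\sigma=(\sigma_2,\sigma_3,-\sigma_1),\qquad R^3=-I.
\end{align*}

\begin{definition}\label{def:turn}
For $M\in\mathbb R^{3\times3}$, let $\eta$ be the largest number in $[-1,1]$ with $m_{31}+m_{32}+m_{33}\eta\ge0$. The matrix $M$ is \emph{turning} if $\eta$ exists and
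\begin{align*}
M(1,1,\eta)=a\,(-1,\gamma,\beta)\quad\text{with }a>0.
\end{align*}
This defines $\gamma$ and $\beta$. Note that $\beta\ge0$, and that $\beta=0$ if $\eta<1$.

A signed permutation matrix $P$ is \emph{admissible} for $A$ if the matrices
\begin{align*}
M_k=R^{k-1}PAP^\top R^{1-k},\qquad k=1,2,3,
\end{align*}
are turning and their numbers $\gamma_k,\beta_k$ satisfy
\begin{align}\label{eq:feasible}
\gamma_k^+\gamma_{k+1}^-\le\beta_k,\qquad k=1,2,3,
\end{align}
with indices modulo $3$. We then set
\begin{align}\label{eq:Delta}
\Delta=\gamma_1\gamma_2\gamma_3+\beta_1\gamma_3+\beta_2\gamma_1+\beta_3\gamma_2+\beta_1\beta_2\beta_3.
\end{align}
\end{definition}

\begin{theorem}\label{thm:1}
A matrix $A\in\mathbb R^{3\times3}$ is relay stable if and only if the following conditions hold.
\begin{itemize}
\item[(C1)] The only solution of $u\in\Sgn(Au)$ is $u=0$.
\item[(C2)] Whenever $a_{ii}\ne0$ and $|a_{ii}|\ge\sum_{j\ne i}|a_{ij}|$, and the Schur complement $S\in\mathbb R^{2\times2}$ of $a_{ii}$ satisfies
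\begin{align}\label{eq:rotation}
s_{12}s_{21}<0,\quad |s_{11}|<|s_{12}|,\quad |s_{22}|<|s_{21}|,
\end{align}
one has $s_{11}|s_{21}|+s_{22}|s_{12}|<0$.
\item[(C3)] $\Delta<1$ for every admissible $P$.
\end{itemize}
\end{theorem}

\begin{remark}
Condition (C1) amounts to thirteen linear feasibility tests in at most two unknowns, one for each pair of opposite vertices, edges or facets of the cube. Condition (C2) applies the planar spiral test (cf.~\cite{hsu2000}) on at most three sliding planes. Since $P$ and $RP$ give the same test, (C3) consists of at most eight inequalities. The case $\eta_k=1$ describes motion through an octant, and $\eta_k<1$ describes sliding.
\end{remark}

The proof is completed in Section~\ref{sec:proof}. We first explain the meaning of~\eqref{eq:feasible} and~\eqref{eq:Delta}.

\begin{lemma}\label{lem:rec}
Let $\gamma_k\in\mathbb R$ and $\beta_k\ge0$ have period $3$. The recursion
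\begin{align}\label{eq:rec}
f_{k+1}=\gamma_kf_k+g_k,\qquad g_{k+1}=\beta_kf_k
\end{align}
has a nonnegative, nonzero solution with $(f_{k+3},g_{k+3})=\mu(f_k,g_k)$ for some $\mu\ge1$ if and only if~\eqref{eq:feasible} holds and $\Delta\ge1$.
\end{lemma}
\begin{pf}
Put $b=\beta_1\beta_2\beta_3$. Multiplying the three matrices of~\eqref{eq:rec} gives the characteristic polynomial
\begin{align*}
\chi(\mu)=\mu^2-(\Delta-b)\mu-b.
\end{align*}
Its roots have product $-b\le0$, and $\chi(1)=1-\Delta$. So it has a root $\mu\ge1$ exactly when $\Delta\ge1$.

Suppose that the solution exists and $\gamma_k>0>\gamma_{k+1}$. From $f_{k+2}\ge0$ and $g_k\ge0$ we get
\begin{align*}
\beta_kf_k\ge|\gamma_{k+1}|f_{k+1}\ge|\gamma_{k+1}|\gamma_kf_k.
\end{align*}
If $f_k=0$, then $f_{k+1}=g_{k+1}=0$, which is impossible. Hence~\eqref{eq:feasible} holds.

Conversely, increase every $\beta_k$ by $\varepsilon>0$, so that~\eqref{eq:feasible} is strict. The maps $r\mapsto(\gamma_k+\beta_{k-1}/r)^+$ are continuous on $[0,\infty]$, so their composition has a fixed point. This gives a sequence of period $3$ with $r_k=(\gamma_k+\beta_{k-1}/r_{k-1})^+$. If $r_k=0$, then $r_{k+1}=\infty$ and $r_{k-1}=r_{k+2}=\gamma_{k-1}^+$. The equation for $r_k$ then contradicts the strict form of~\eqref{eq:feasible}. Thus all $r_k$ are positive and finite, and $f_{k+1}=r_kf_k$ defines a positive solution. Its multiplier is the positive root of the perturbed $\chi$. Normalize $(f_1,g_1)$ and let $\varepsilon\to0$ along a subsequence.
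\end{pf}

\subsection{Reduction to simple cycles}

The coordinate planes divide $\mathbb R^3\setminus\{0\}$ into relatively open \emph{cells}: eight octants, twelve quadrants and six half-axes. A \emph{segment} is a solution with a constant control satisfying $\|u\|_\infty=1$. A motion inside one cell can be replaced by a segment with the same endpoints and duration, by averaging its control.

A \emph{cycle} is a solution on $[0,T]$, $T>0$, that consists of finitely many segments, avoids the origin, and satisfies $\sigma(T)=\lambda\sigma(0)$ with $\lambda>0$. We call $\lambda$ its \emph{gain}, and its radial projection to the unit sphere its \emph{trace}. By scaling, a cycle can be repeated, or started at any of its points.

\begin{lemma}\label{lem:C1}
Assume (C1). Then:
\begin{itemize}
\item[(a)] if $p\ne0$, $u\in\Sgn(p)$ and $Au=cp$, then $c<0$;
\item[(b)] there is $c_0$ such that a segment starting at $p$ lasts at most $c_0\|p\|$;
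\item[(c)] $\det A<0$.
\end{itemize}
\end{lemma}
\begin{pf}
If $c\ge0$ in (a), then $0\ne u\in\Sgn(Au)$. If (b) fails, scaling gives $u^j\in\Sgn(p^j+Au^j)$ with $p^j\to0$ and $\|u^j\|_\infty=1$. A limit point contradicts (C1).

For (c), note that (C1) makes $A$ nonsingular. Let $\mathrm{sat}$ be the projection onto the cube, and put $G(y)=y-\mathrm{sat}(y)-A\,\mathrm{sat}(y)$. Since $\mathrm{sat}(y)\in\Sgn(y-\mathrm{sat}(y))$, the only zero of $G$ is $0$. The map $G$ differs from the identity by a bounded map, so its degree is $1$. Near $0$ it equals $-Ay$, whence $\det(-A)>0$.
\end{pf}

\begin{lemma}\label{lem:cycle}
If (C1) holds and $A$ is not relay stable, then there is a cycle with gain at least $1$.
\end{lemma}
\begin{pf}
Suppose that every cycle has gain less than $1$.

\emph{Step 1: a uniform estimate.} For each $L$ there is $\varepsilon>0$ such that all cycles with at most $L$ segments satisfy
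\begin{align}\label{eq:uniform}
\|\sigma(T)\|\le\|\sigma(0)\|-\varepsilon T.
\end{align}
Otherwise, take such cycles with unit initial states $p^j\to p$ and $\lambda_j-1>-T_j/j$. By Lemma~\ref{lem:C1}(b), we may assume that their controls and durations converge. If $\lim T_j>0$, the limit is a cycle with gain at least $1$; it avoids the origin by Lemma~\ref{lem:C1}(b). If $T_j\to0$, the mean controls $\bar u^j$ eventually lie in $\Sgn(p)$, and $A\bar u^j=(\lambda_j-1)p^j/T_j$. A limit point contradicts Lemma~\ref{lem:C1}(a).

\emph{Step 2: motion off the axes.} Call a quadrant \emph{transversal} if the normal velocities in its two adjacent octants have the same strict sign. Let $\Omega$ be the union of the octants and the transversal quadrants. In $\Omega$, solutions are unique in both time directions. A solution that arrives from an octant at a nontransversal quadrant can leave it only through an axis. Thus a motion off the axes consists of a motion in one quadrant, a motion in $\Omega$, and a motion in one quadrant. Any of these may be absent.

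Suppose that a motion in $\Omega$ crosses a quadrant twice, and take two successive crossings. If they lie on the same ray, its trace is periodic in $\Omega$. Otherwise, the trace between them and the arc joining them in the quadrant form a Jordan curve in $\Omega$. Uniqueness and transversality show that the solution is on one side of this curve before the first crossing, and on the other side forever after the second. In particular, successive crossing directions in a quadrant are monotone.

By Lemma~\ref{lem:half}, there is a solution with $\|\sigma(t)\|\ge1/2$ for all $t\ge0$. We exclude two cases.

\emph{Step 3: it meets the axes at arbitrarily late times.} A \emph{passage} is a maximal interval off the axes between two visits to them. If a passage crosses some quadrant twice, Step~2 shows that its initial half-axis is never visited again. So this happens at most six times. After some time, each passage can therefore be replaced by at most $15$ segments with the same endpoints and duration. Use~\eqref{eq:uniform} with $L=90$.

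Consider a late interval that begins and ends on one half-axis and meets no other. The norm decreases over it by at least $\varepsilon$ times its length. Indeed,~\eqref{eq:uniform} applies to each passage in it. At almost every remaining time the velocity is radial, and~\eqref{eq:uniform} for one segment bounds the derivative of the norm by $-\varepsilon$.

Hence there are infinitely many passages between different half-axes. They do not accumulate in finite time, and the partial products of their norm ratios are bounded away from zero. They form a walk on six vertices. Each initial part of the walk splits into closed walks of at most six steps and a remainder of at most five steps. After rescaling, each closed walk is a cycle with at most $90$ segments. It visits two half-axes, so $T/\|\sigma(0)\|$ is bounded below. By~\eqref{eq:uniform}, its gain is at most a fixed number less than $1$. The remainder has bounded norm ratio by Lemma~\ref{lem:C1}(b). So the products tend to zero, a contradiction.

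\emph{Step 4: it eventually avoids the axes.} By Lemma~\ref{lem:C1}(b), it cannot remain in one cell. Hence it stays in $\Omega$ and makes infinitely many crossings. The directions in a quadrant that lead to a given next quadrant form an interval. By monotonicity, the sequence of quadrants is eventually periodic.

The return map and the return time on one of these quadrants are then linear, and the return directions converge to some $p$. The normalized returns therefore converge to a polygonal solution from $p$ to $\lambda p$, of duration $T\ge0$. Here $\lambda\ge1$, since the norm stays above $1/2$. If $T>0$, this is a cycle with gain at least $1$. If $T=0$, the direction of $\sigma(t)$ converges to $p$. A limit point of $\sigma(t)/t$ then has the form $A\bar u=cp$ with $\bar u\in\Sgn(p)$ and $c\ge0$. This contradicts Lemma~\ref{lem:C1}(a).
\end{pf}

Call a cycle \emph{simple} if its trace is a Jordan curve traversed once, no segment is radial, and consecutive segments have their interiors in different cells.

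The cycle in Lemma~\ref{lem:cycle} can be chosen simple. First delete its radial segments and rescale the rest; this increases the gain by Lemma~\ref{lem:C1}(a). After subdivision, the trace is a closed walk in a finite graph on the sphere. It splits into Jordan curves and walks that traverse one edge forth and back, and the gains multiply. A walk of the second kind has gain less than $1$, by averaging and Lemma~\ref{lem:C1}(a). So some Jordan curve has gain at least $1$. Finally, merge consecutive segments in the same cell, which leaves the trace unchanged.

\subsection{The order of the switchings}

A cycle is \emph{planar} if it lies in a coordinate plane. In a nonplanar simple cycle,
\begin{align}\label{eq:noplane}
\begin{gathered}
\text{no two consecutive segments lie}\\
\text{in the same coordinate plane.}
\end{gathered}
\end{align}
Indeed, sliding in two adjacent quadrants of $\sigma_i=0$ requires $|a_{ii}|\ge\sum_{j\ne i}|a_{ij}|$. Then $|\sigma_i|$ is monotone along every solution. It therefore vanishes on the whole cycle if it vanishes once.

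\begin{lemma}\label{lem:twice}
Consider a nonplanar simple cycle, an index $i$, and a level $c\in(-1,1)$ that is not a value of $u_i$. Then $u_i-c$ changes sign at most twice around the cycle.
\end{lemma}
\begin{pf}
Let $i=1$, and let $E$ be the great circle $\sigma_1=0$. Segments with $u_1>c$ lie in $\sigma_1\ge0$, and those with $u_1<c$ lie in $\sigma_1\le0$. Insert a vertex in the middle of each segment. Keep the vertices where $u_1-c$ changes sign, and move every other vertex on $E$ slightly to the side given by that sign. The new trace is still a Jordan curve, and it crosses $E$ exactly at the sign changes. Hence upward and downward changes alternate along $E$.

At an upward change at $p$, the incoming and outgoing controls both satisfy $(Au)_1\ge0$. By~\eqref{eq:noplane}, one inequality is strict. Their convex combination $\bar u\in\Sgn(p)$ with $\bar u_1=c$ thus satisfies $(A\bar u)_1>0$. A downward change gives the opposite sign.

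The point $(\bar u_2,\bar u_3)$ lies on the boundary of the square $[-1,1]^2$, and $(p_2,p_3)$ is an outer normal there. These points therefore have the same cyclic order as the points $p$. Four sign changes would give four points, in cyclic order on the square, at which the affine function $a_{11}c+a_{12}u_2+a_{13}u_3$ has strictly alternating signs. This is impossible, since an open half-plane meets the boundary of the square in a connected set.
\end{pf}

On each segment of a nonplanar simple cycle, at most one control entry is \emph{fractional}, that is, lies in $(-1,1)$. By~\eqref{eq:noplane}, consecutive segments do not have the same fractional index. At each corner $p$, join the old control to the new one by moving one entry at a time. Move the old fractional entry first, the new fractional entry last, and the others in a fixed order. This path stays in $\Sgn(p)$. We obtain a closed \emph{control path} on the edges of the cube.

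\begin{lemma}\label{lem:hexagon}
Assume (C1), and consider a nonplanar simple cycle with gain $\lambda\ge1$. After a signed permutation of the coordinates, its control path runs once around the hexagon
\begin{align*}
&(1,1,-1),\ (1,1,1),\ (-1,1,1),\\
&(-1,-1,1),\ (-1,-1,-1),\ (1,-1,-1).
\end{align*}
\end{lemma}
\begin{pf}
Apply Lemma~\ref{lem:twice} with $c$ close to $\pm1$. Along the control path, each entry is fractional on at most two intervals. If there are two, the entry changes sign across each. Intervals of different entries are disjoint. If each entry has two intervals and every two entries interlace, their cyclic order is $i,j,k,i,j,k$, which is the claim.

Otherwise, some entry has at most one interval, or two entries do not interlace. In both cases one entry is constant and equal to $\pm1$ on an arc of the path, and another is so on the complementary arc. After a signed permutation,
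\begin{align}\label{eq:twofaces}
\max\{u_1,u_2\}=1\quad\text{on the control path.}
\end{align}
Thus $u_1+u_2\ge0$. We show that this contradicts (C1).

We may assume that $u_1+u_2>0$ on some segment. If not, $(u_1,u_2)=\pm(1,-1)$ on every segment. Were both values to occur, the fixed order of interpolation would take the path through $(-1,-1)$, against~\eqref{eq:twofaces}. So only one occurs, and a change of sign gives $u_1=u_2=1$ throughout.

Let $\psi(\sigma)=(1,1,0)^\top A^{-1}\sigma$, so that $\dot\psi=u_1+u_2$. Integrating over one turn from any point of the cycle gives $(\lambda-1)\psi(\sigma)>0$. Hence $\psi>0$ on the cycle. Its radial projection to the plane $\psi=1$ is a simple polygon, bounding a compact disk $D$.

The connected cone $\{\sigma_1<0,\ \sigma_2<0\}$ misses the cycle by~\eqref{eq:twofaces}. It cannot lie in the cone over $D$, because its closure contains both $e_3$ and $-e_3$. So it misses $D$. For $p\in D$, the set
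\begin{align*}
F(p)=\{&Au-(u_1+u_2)p:\\
&u\in\Sgn(p),\ u_1+u_2\ge0\}
\end{align*}
is therefore nonempty. It is compact, convex, parallel to the plane, and upper semicontinuous in $p$. By Lemma~\ref{lem:C1}(a), it does not contain $0$.

Separation and a partition of unity give a continuous plane vector field $\xi$ on $D$ with $\xi(p)^\top f>0$ for all $f\in F(p)$. On the boundary, $F(p)$ contains a forward tangent vector of each side through $p$. So $\xi$ has the same winding number as the tangent of a simple closed curve, namely $\pm1$. But $\xi$ has no zero in $D$, a contradiction.
\end{pf}

\subsection{Proof of Theorem~\ref{thm:1}}
\label{sec:proof}

\begin{pf}
\emph{Necessity.} Suppose that $u$ violates (C1). If $Au\ne0$, then $(1+t)Au$ is a solution. If $Au=0$, rescale $u$ so that $\|u\|_\infty=|u_i|=1$. Then $u_ie_i$ is an equilibrium.

If row $i$ is as in (C2), every solution of the planar relay system with matrix $S$ gives a solution of~\eqref{eq:relay} with $\sigma_i\equiv0$. Condition~\eqref{eq:rotation} says exactly that nonzero planar solutions $y$ circle the origin and cross the axes transversally. Along them,
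\begin{align}\label{eq:planar}
\frac{d}{dt}\big(|s_{21}||y_1|+|s_{12}||y_2|\big)=s_{11}|s_{21}|+s_{22}|s_{12}|.
\end{align}
Thus (C2) is necessary.

If (C3) fails, take the solution of~\eqref{eq:rec} given by Lemma~\ref{lem:rec}. In the coordinates $R^{k-1}P\sigma$, the control $(1,1,\eta_k)$ moves $(f_k,g_k,0)$ to $(0,f_{k+1},g_{k+1})$. This is a solution: it stays in the closed positive octant, and its third coordinate vanishes if $\eta_k<1$. Applying $R$ to its endpoint gives the next initial state. Concatenation yields a solution with $\sigma(T)=-\mu\sigma(0)\ne0$ and $\mu\ge1$. Repeating it shows that $A$ is not relay stable.

\emph{Sufficiency.} Assume that (C1) holds and $A$ is not relay stable. Take a simple cycle with gain $\lambda\ge1$. If it is planar, it passes in turn through all four quadrants of a plane $\sigma_i=0$. Sliding there forces $|a_{ii}|\ge\sum_{j\ne i}|a_{ij}|$, and $a_{ii}\ne0$ because $A$ is nonsingular. The signs of the four velocities give~\eqref{eq:rotation}, and~\eqref{eq:planar} shows that (C2) fails.

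Now let the cycle be nonplanar, and use the coordinates of Lemma~\ref{lem:hexagon}. We show that (C3) fails for $P=I$.

\emph{Step 1: symmetrization.} Cut the cycle into six \emph{stages} at the moments when the control path leaves a vertex of the hexagon. In the coordinates $R^{k-1}\sigma$, stage $k$ runs in the closed positive octant from $(f_k,g_k,0)$ to $(0,f_{k+1},g_{k+1})$. It has a \emph{sliding part}, with zero third coordinate and control $(1,1,\eta)$ for some $|\eta|<1$. This is followed by a \emph{free part} with control $(1,1,1)$. Either part may have zero duration.

Since $M_{k+3}=M_k$, we can add $\mu=\sqrt\lambda$ times stage $k$ to stage $k+3$. We add the endpoints and durations of corresponding parts, and average the sliding controls. The result is again a stage. Writing $w_k=(f_k,g_k)$, we have
\begin{align*}
\mu w_4+w_7=\mu(\mu w_1+w_4).
\end{align*}
We may thus assume that $w_{k+3}=\mu w_k\ne0$. All summands are nonnegative, so the new motion is still nonplanar and has no segment on an axis.

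In the original coordinates, stages $1$, $2$, $3$ join the points
\begin{align*}
&p^1=(f_1,g_1,0),\quad p^2=(0,f_2,g_2),\\
&p^3=(-g_3,0,f_3),\quad p^4=-\mu p^1.
\end{align*}
Their controls have the forms $(1,1,\eta)$, $(-\eta,1,1)$ and $(-1,-\eta,1)$, with $-1<\eta\le1$. By the shift $R$, a statement proved for stage $1$ holds for every stage.

\emph{Step 2: the controls are those of Definition~\ref{def:turn}.} Suppose that stage $1$ has a sliding part of positive duration, with control $u=(1,1,\eta)$ and velocity $q=Au$. Then $q_3=0$. We claim that $a_{33}<0$.

Let $z=A^{-1}p^1$. The integral of the control over the three stages is $-(1+\mu)z$. The first control entry never exceeds the second, so $z_1\ge z_2$. Equality requires that stage $2$ and the sliding part of stage $3$ have zero duration. Evaluating $\det[p^1\ q\ Ae_3]$ in two ways and using Lemma~\ref{lem:C1}(c) gives
\begin{align}\label{eq:det}
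a_{33}(f_1q_2-g_1q_1)=(z_1-z_2)\det A\le0.
\end{align}

If $a_{33}>0$, the control $(1,1,-1)$ gives $\dot\sigma_3<0$. The preceding stage lies in $\sigma_3\le0$ and ends at $\sigma_3=0$, so it has no free part. Hence $g_1=0$ and $f_1>0$. The sliding part of stage $1$ does not lie on an axis, so $q_2>0$. This contradicts~\eqref{eq:det}.

If $a_{33}=0$, then $z_1=z_2$. Every control used then has its first two entries equal to $\pm(1,1)$, and so gives $\dot\sigma_3=0$. The motion would be planar. This proves the claim.

Since $a_{33}<0$, the control $(1,1,1)$ gives $\dot\sigma_3<0$. Stage $1$ therefore has no free part, and $\eta$ is the number $\eta_1$ of Definition~\ref{def:turn}. If instead stage $1$ has only a free part of positive duration, then $\dot\sigma_3\ge0$ on it, so $\eta_1=1$. Thus each stage of positive duration is one segment with control $(1,1,\eta_k)$ in its own coordinates.

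\emph{Step 3: the matrices $M_k$ are turning.} By Step~2, this holds for every $k$ with $f_k>0$.

Suppose first that all three durations $\tau_k$ are positive. If all stages slide, then every $g_k$ is zero, and every $f_k$ is positive. Otherwise we may assume $\eta_1=1$. The three controls then have determinant $(1+\eta_2)(1+\eta_3)>0$. Taking the determinant of the three vectors $p^{k+1}-p^k$ gives
\begin{align*}
&(1+\mu)(f_1f_2f_3-g_1g_2g_3)\\
&\quad=-\tau_1\tau_2\tau_3(1+\eta_2)(1+\eta_3)\det A>0.
\end{align*}
Again every $f_k$ is positive.

Suppose next that one duration is zero, say $\tau_1$. Then $p^1=p^2=g_1e_2$ and $f_2=g_1>0$. Nonplanarity gives $f_3,g_3>0$. Stages $2$ and $3$ have controls $u'=(-1,1,1)$ and $u''=(-1,-1,1)$. Their velocities are positive multiples of $(-g_3,-g_1,f_3)$ and $(g_3,-\mu g_1,-f_3)$. The identity $\det[Au'\ Au''\ Au]=\det A\,\det[u'\ u''\ u]$ becomes
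\begin{align*}
f_3(Au)_1+g_3(Au)_3=-\kappa(u_1+u_3)
\end{align*}
for all $u$, with $\kappa>0$. For $u=-u''=(1,1,-1)$ we have $(Au)_3>0$, so $\eta_1$ exists and exceeds $-1$. For $u=(1,1,\eta_1)$ we have $(Au)_3\ge0$, and the identity gives $(Au)_1<0$. So $M_1$ is turning too.

\emph{Step 4.} By Steps~2 and~3, the numbers $f_k,g_k$ satisfy~\eqref{eq:rec}. This includes a stage of zero duration, where $f_k=g_{k+1}=0$ and $f_{k+1}=g_k$. By Lemma~\ref{lem:rec}, $P=I$ is admissible and $\Delta\ge1$.
\end{pf}

\subsection{Exact robust VSC design}

\begin{corollary}\label{cor:1}
Let $n=3$, with $m$ and $N$ arbitrary. A gain $K$ makes $BK$ relay stable for every constant $B\in\mathcal B$ if and only if $BK$ satisfies (C1)--(C3) for every $B\in\mathcal B$. These gains form a semialgebraic set. If the vertices $B_i$ are rational, an algorithm decides whether such a gain exists and, if so, returns one with algebraic entries.
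\end{corollary}
\begin{pf}
Conditions (C1)--(C3) and membership in $\mathcal B$ are first-order formulas in polynomial inequalities. By the Tarski--Seidenberg theorem, such formulas define semialgebraic sets. For rational coefficients, one can decide whether the set is empty and compute an algebraic point if it is not~\cite{basu2006}.
\end{pf}

The conditions must hold on the whole polytope, and we make no claim about the efficiency of this algorithm.

\section{Nonexistence of a Criterion in Higher Dimensions}
\label{sec:four}

\begin{problem}\label{problem:2}
Determine whether relay stability can be described by finitely many polynomial inequalities when $n\ge4$.
\end{problem}

\begin{theorem}\label{thm:2}
For every $n\ge4$, the set of relay stable matrices in $\mathbb R^{n\times n}$ is not semialgebraic.
\end{theorem}

The proof couples two planar relay systems. The first is a neutral oscillator, which kicks the second once per half-turn. The second spirals toward the origin and almost reaches it before the next kick. A weak feedback converts the remainder into growth or decay of the oscillator. As the remainder shrinks, its direction turns infinitely often.

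\subsection{A family of four-dimensional systems}

Take $\theta\in[1/2,1)$ and $\nu,\alpha,\varepsilon\in(0,1/2]$. Put
\begin{align*}
q^1&=(-1-\nu,\nu), & q^2&=(-\theta\nu,-1-\nu),\\
q^4&=(\nu,\theta+\theta\nu), & q^3&=q^2+q^4-q^1,\\
f&=(q^2+q^4)/2, & p&=\tfrac{1+\alpha}{2}(1,1).
\end{align*}
Define the $2\times2$ matrices $M$, $J$ and $G$ by
\begin{align*}
M(1,1)&=q^1-f, & M(-1,1)&=q^2-f,\\
J(1,1)&=\varepsilon^{-1}(-1,1), & J(-1,1)&=(-1,-1),\\
G(-1,1)&=p, & G(-1,-1)&=f.
\end{align*}
Let $\ell(y)=y_1+y_2$, and consider
\begin{align}\label{eq:family}
\begin{aligned}
\dot w&=Ju+\varepsilon\ell(\dot y)e_2, & u&\in\Sgn(w),\\
\dot y&=Mv+GJu, & v&\in\Sgn(y).
\end{aligned}
\end{align}
Substituting $\dot y$ in the first equation puts this in the form~\eqref{eq:relay}, with $\sigma=(w,y)\in\mathbb R^4$. In this section, $\|\cdot\|$ is the $1$-norm.

The auxiliary system $\dot y\in M\Sgn(y)+f$ has velocity $q^j$ in the $j$th quadrant. It turns counterclockwise and crosses the half-axes transversally. The function
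\begin{align*}
V(y)=h(y_1)+h(y_2),\qquad h(s)=s^++s^-/\theta,
\end{align*}
satisfies $\dot V=-1$ in each quadrant. Hence the auxiliary system defines a continuous semiflow $\Phi_t$, with $V(\Phi_t(y))=(V(y)-t)^+$. Note that $|\ell(y)|\le\|y\|\le V(y)\le2\|y\|$.

\subsection{Proof of Theorem~\ref{thm:2}}

\begin{pf}
The letter $c$ denotes constants independent of the four parameters, and $\varepsilon$ is small.

\emph{Step 1: the oscillator.} While $w\ne0$, it turns counterclockwise and crosses the half-axes transversally. In each quadrant,
\begin{align}\label{eq:speed}
\|\dot y\|\le c|\dot w_1|,\qquad \Big|\frac{d}{dt}\|w\|\Big|\le c\varepsilon|\dot w_1|.
\end{align}
So $\|w\|$ changes by a factor $1+O(\varepsilon)$ per quadrant. Let $t_k$ be the successive times with $w(t_k)=(-1)^k(\rho_k,0)$, $\rho_k>0$. The two quadrants between $t_k$ and $t_{k+1}$ take times $\varepsilon\rho_k$ and $\rho_{k+1}$. Thus $\rho_{k+1}-\rho_k\le c\varepsilon(t_{k+1}-t_k)$, and
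\begin{align}\label{eq:wbound}
\|w(t)\|\le c(\|w(0)\|+\varepsilon t).
\end{align}
If $w$ has zeros, the same bound follows by starting arbitrarily soon after the last zero before $t$.

\emph{Step 2: states with small $w$.} There is $\delta\in(0,1/2]$ with the following property. If $1-\theta,\nu,\alpha,\varepsilon\le\delta$, $\|\sigma(0)\|=1$ and $\|w(0)\|\le\delta$, then $\|\sigma(2)\|<1/2$.

Otherwise take counterexamples with $\delta\to0$. By~\eqref{eq:wbound}, $w\to0$ uniformly on $[0,2]$. The variable $\tilde y=y-G(w-\varepsilon\ell(y)e_2)$ satisfies $\dot{\tilde y}=Mv$. Hence $y$ is bounded and $y-\tilde y\to0$. A subsequence converges uniformly to a solution of
\begin{align*}
\dot y=\frac12\begin{bmatrix}-1&-1\\1&-1\end{bmatrix}v,\qquad v\in\Sgn(y).
\end{align*}
Along it, $\frac{d}{dt}\|y\|=-v^\top v/2\le-1/2$ almost everywhere while $y\ne0$. So $y(2)=0$, a contradiction.

\emph{Step 3: the return map.} Let $\|\sigma(0)\|=1$ and $\|w(0)\|>\delta$. Define $y^k=(-1)^{k+1}y(t_k)/\rho_k$. By~\eqref{eq:speed}, the first of these vectors satisfies $V(y^k)\le L$, where $L\ge1$ depends only on $\delta$. Now fix
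\begin{align*}
1-\theta=\min\{\delta,1/(2L)\},\qquad \nu=(1-\theta)/100.
\end{align*}
Take a small $r\le1/4$, to be chosen in Step~4, and set $\alpha=(1-\theta)r/2$. Below, $o(1)$ refers to $\varepsilon\to0$ with $r$ fixed, uniformly over solutions and $k$.

Integrating $\dot w_2$ from $t_k$ to $t_{k+1}$ gives
\begin{align}\label{eq:ratio}
\frac{\rho_{k+1}}{\rho_k}=\frac{1+\varepsilon\ell(y^k)}{1-\varepsilon\ell(y^{k+1})}.
\end{align}
For even $k$, the first quadrant of $w$ adds $\rho_k(p+O(\varepsilon))$ to $y$. In the second quadrant, $y$ follows $\Phi$ for the time $\rho_{k+1}$. Odd $k$ is symmetric. By scaling and continuity, as long as $V(y^k)\le L$,
\begin{align*}
y^{k+1}=\Psi(y^k)+o(1),\qquad \Psi(y)=\Phi_1(p-y).
\end{align*}

The inequality $h(p_i-s)\le p_i+\theta h(s)$ is immediate for $s\le p_i$. For $s>p_i$ it is equivalent to $(1-\theta)s\le p_i$, so it holds for all $s\le L$. Using also $V\ge\ell$, we obtain
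\begin{align}\label{eq:sandwich}
\alpha-\ell(y)\le V(\Psi(y))\le\alpha+\theta V(y)
\end{align}
whenever $V(y)\le L$. For small $\varepsilon$, it follows that $V(y^k)\le L$ for all $k$, and $V(y^k)\le r$ for all large $k$.

\emph{Step 4: two choices of $r$.} Suppose $V(y)\le r$. Then $p-y\in[1/4,1]^2$ and $V(\Psi(y))\le r$. From its first axis crossing on, the $\Phi$-orbit of $p-y$ is a dilation of the orbit of $(1/2,1/2)$ by a factor in $[1/2,2]$.

Say that $r$ has \emph{type $j$}, for $j\in\{1,4\}$, if the orbit of $(1/2,1/2)$ enters quadrant $j$ at the level $V=2r$. Each type includes arbitrarily small values. For such $r$, the orbit of $p-y$ enters quadrant $j$ at a level in $[r,4r]$. Crossing quadrant $1$ or $4$ multiplies $V$ by $\nu/(1+\nu)$, so the orbit leaves at a level at most $4\nu r$.

Thus $y'=\Psi(y)$ either lies on this passage or satisfies $V(y')\le4\nu r$. In quadrant $1$ we have $\ell=V$. On the passage through quadrant $4$ we have $\ell(y')+\theta V(y')=(1+\theta)y'_1$ and $y'_1\le4\nu r$. Therefore
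\begin{align}
\ell(y')&\ge V(y')-8\nu r &&\text{for type }1,\label{eq:type1}\\
\ell(y')&\le-\theta V(y')+8\nu r &&\text{for type }4.\label{eq:type4}
\end{align}

For type $1$,~\eqref{eq:sandwich} and~\eqref{eq:type1} give, for large $k$,
\begin{align*}
\ell(y^k)+\ell(y^{k+1})\ge\alpha-8\nu r-o(1).
\end{align*}
Since $\alpha=50\nu r$, this is bounded below by a positive constant for small $\varepsilon$. By~\eqref{eq:ratio}, $\rho_k\to\infty$, and the system is not relay stable.

For type $4$,~\eqref{eq:type4} gives $\ell(y^k)\le8\nu r+o(1)$ for large $k$. With~\eqref{eq:sandwich} and~\eqref{eq:type4} again,
\begin{align*}
&\ell(y^k)+\ell(y^{k+1})\\
&\quad\le(1+\theta)\ell(y^k)-\theta\alpha+8\nu r+o(1)\\
&\quad\le24\nu r-25\nu r+o(1).
\end{align*}
For small $\varepsilon$,~\eqref{eq:ratio} gives $\rho_k\to0$, and so $\sigma(t_k)\to0$. Together with Step~2 and Lemma~\ref{lem:half}, this proves relay stability.

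\emph{Step 5: conclusion.} With $\theta$ and $\nu$ fixed, the matrix $A(\alpha,\varepsilon)$ of~\eqref{eq:family} is a rational function of $(\alpha,\varepsilon)$. Let $\mathcal A$ be the set of $\alpha>0$ for which $A(\alpha,\varepsilon)$ is relay stable for all sufficiently small $\varepsilon>0$. If relay stability were semialgebraic for $n=4$, the Tarski--Seidenberg theorem would make $\mathcal A$ a finite union of points and intervals. By Step~4, both $\mathcal A$ and $(0,\infty)\setminus\mathcal A$ accumulate at $0$, a contradiction. For $n>4$, use $\mathrm{diag}(A,-I)$, which is relay stable exactly when $A$ is.
\end{pf}

\begin{remark}
Projections of semialgebraic sets are semialgebraic. So, for $n\ge4$, relay stability is not equivalent to the feasibility of any fixed finite family of matrix inequalities that are polynomial in $A$ and in auxiliary variables. Step~5 applies equally to any o-minimal expansion of the real field. By~\cite{wilkie1996}, allowing real exponentials and logarithms in the criterion therefore does not help.
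\end{remark}

\section{Numerical Examples}
\label{sec:examples}

\subsection{Example~1: A ring of three relays}

For $0\le d<1$, let
\begin{align*}
A_d=-dI+R^\top=\begin{bmatrix}-d&0&-1\\1&-d&0\\0&1&-d\end{bmatrix}.
\end{align*}
This matrix is nonsingular and commutes with $R$. A violation of (C1) could thus be taken with $u_1=1$. This forces $u_2=u_3=1$ and then $(A_du)_1<0$, so (C1) holds. Condition (C2) is vacuous.

The three numbers $\eta_k$ exist only if $m_{31}+m_{32}=1$, $m_{12}+m_{13}=-1$ and $m_{21}-m_{23}=1$ for $M=PA_dP^\top$. The three nonzero off-diagonal entries of $M$ form a ring and have product $-1$, so this forces $M=A_d$. Then $\eta_k=1$ and $\gamma_k=\beta_k=\gamma$, where $\gamma=(1-d)/(1+d)$. Hence
\begin{align*}
\Delta-1=2\gamma^3+3\gamma^2-1=(2\gamma-1)(\gamma+1)^2.
\end{align*}
So $A_d$ is relay stable exactly when $d>1/3$. It is Hurwitz only when $d>1/2$. The closed loops with $1/3<d\le1/2$ are finite-time stable, although no test based on diagonal stability can certify them.

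Conversely, positive row scaling does not affect relay stability. Thus $\mathrm{diag}(100,10,1)A_{1/4}$ is not relay stable. Yet its characteristic polynomial $s^3+27.75s^2+69.375s+1015.625$ is Hurwitz.

\subsection{Example~2: A divergent sliding spiral}

Let
\begin{align*}
A=\begin{bmatrix}-1&1&-3/2\\3/2&-1&1\\-1&3/2&-1\end{bmatrix}.
\end{align*}
This matrix also commutes with $R$. For $P=I$ we find $\eta_k=1/2$ and $A(1,1,1/2)=(-3/4,1,0)$. Hence $\gamma_k=4/3$, $\beta_k=0$ and $\Delta=64/27$, so (C3) fails. The corresponding solution visits
\begin{align*}
e_1,\quad \tfrac43e_2,\quad \tfrac{16}{9}e_3,\quad -\tfrac{64}{27}e_1,\quad\dots
\end{align*}
It slides on a locally attracting quadrant between any two of these points, and still diverges.

\section{Conclusion}
\label{sec:conclusion}

For constant $A$ and Filippov solutions, finite-time stability of $\dot\sigma=A\,\mathrm{sgn}(\sigma)$ has an algebraic criterion exactly when $n\le3$. In dimension three the criterion is explicit and makes polytopic relay design decidable for rational data. From dimension four on, every fixed finite algebraic sufficient condition is conservative. Theorem~\ref{thm:2} does not exclude an algorithm of another kind for $n=4$, and disturbances have not been considered here.

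\begin{thebibliography}{99}

\bibitem{arnold1970}
V.~I. Arnold. Algebraic unsolvability of the problem of Lyapunov stability and the problem of topological classification of singular points of an analytic system of differential equations. \emph{Funct. Anal. Appl.}, 4, 1970.

\bibitem{asarin1995}
E.~Asarin, O.~Maler, and A.~Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. \emph{Theoret. Comput. Sci.}, 138, 1995.

\bibitem{basu2006}
S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, 2nd edition, 2006.

\bibitem{bochi2026}
J.~Bochi and I.~D. Morris. A Poincar\'e--Bendixson theorem for Bebutov shifts and applications to switched systems. arXiv:2601.05863, 2026.

\bibitem{bramson2010}
M.~Bramson, J.~G. Dai, and J.~M. Harrison. Positive recurrence of reflecting Brownian motion in three dimensions. \emph{Ann. Appl. Probab.}, 20, 2010.

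\bibitem{coutinho2024}
P.~H.~S. Coutinho, I.~Bessa, V.~H.~P. Rodrigues, and T.~R. Oliveira. A systematic LMI approach to design multivariable sliding mode controllers. arXiv:2411.10592, 2024.

\bibitem{kharroubi2002}
A.~El~Kharroubi, A.~Ben~Tahar, and A.~Yaacoubi. On the stability of the linear Skorohod problem in an orthant. \emph{Math. Methods Oper. Res.}, 56, 2002.

\bibitem{filippov1988}
A.~F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem{gamarnik2010}
D.~Gamarnik and D.~Katz. Stability of Skorokhod problem is undecidable. arXiv:1007.1694, 2010.

\bibitem{glass1978}
L.~Glass and J.~S. Pasternack. Stable oscillations in mathematical models of biological control systems. \emph{J. Math. Biol.}, 6, 1978.

\bibitem{hsu2000}
L.~Hsu, E.~Kaszkurewicz, and A.~Bhaya. Matrix-theoretic conditions for the realizability of sliding manifolds. \emph{Systems Control Lett.}, 40, 2000.

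\bibitem{korda2026}
M.~Korda. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058, 2026.

\bibitem{kozyakin1990}
V.~S. Kozyakin. Algebraic unsolvability of problem of absolute stability of desynchronized systems. \emph{Autom. Remote Control}, 51, 1990.

\bibitem{levant2005}
A.~Levant. Homogeneity approach to high-order sliding mode design. \emph{Automatica}, 41:823--830, 2005.

\bibitem{utkin1992}
V.~I. Utkin. \emph{Sliding Modes in Control and Optimization}. Springer, 1992.

\bibitem{utkin2020}
V.~Utkin, A.~Poznyak, Y.~Orlov, and A.~Polyakov. \emph{Road Map for Sliding Mode Control Design}. Springer, 2020.

\bibitem{wilkie1996}
A.~J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9, 1996.

\end{thebibliography}

\end{document}
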